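# Almost Sure Global Optimization of Generic Lipschitz Losses by Basic SPSA on an Incommensurate Wrapped Box

Claude

*Autonomous unpublished manuscript*

**Abstract—** We show that simultaneous perturbation stochastic approximation (SPSA) without injected noise can be made an almost sure global optimizer through its two scalar gain sequences. The algorithm uses Bernoulli ±1 perturbations in dimension at least two. Its measurement points are wrapped around a box whose reciprocal side lengths are rationally independent. One deterministic choice of gains works for every initial point and every Lipschitz loss whose averages over opposite faces of the box differ. The measurement noise need only be conditionally centered, with a bounded conditional moment of some order above one, and may be absent. No gains have this property if the wrapping or the rational independence is dropped, or if the perturbation sizes are bounded. No convergence rate is obtained.

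**Index Terms—** Almost sure convergence, ensemble control, global optimization, Lie brackets, simultaneous perturbation stochastic approximation (SPSA).

## I. INTRODUCTION

Suppose that a loss $L(\theta)$, $\theta\in\mathbf R^p$, is to be minimized using only measurements of its values, possibly noisy. Throughout, $p\ge2$. Spall's SPSA algorithm [13] takes two measurements per step. With the usual perturbations $\Delta_k\in\{\pm1\}^p$, it reads

$$\hat\theta_{k+1}=\hat\theta_k-a_k\,\frac{L(\hat\theta_k+c_k\Delta_k)-L(\hat\theta_k-c_k\Delta_k)+\varepsilon_k}{2c_k}\,\Delta_k. \tag{1}$$

Here the gains $a_k,c_k>0$ are deterministic, and $\varepsilon_k$ is the difference of the two measurement errors. The recursion stores nothing except the current point. We ask whether it can nevertheless find a global minimum.

The classical way to make stochastic approximation converge globally is to add slowly decreasing noise [5], [8]. Maryak and Chin [11, Th. 2] state that (1), with nothing added, converges in probability to the set of global minima. They assume a thrice differentiable loss and trajectories confined to a ball. They also impose large-deviation and controllability hypotheses on the error of the gradient estimate (their J10 and J11).

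The closest later result that we know is due to Jia and Ouyang [6, Cor. 4.9]. For Gaussian perturbations, they show that measurement noise can itself perform simulated annealing. They obtain convergence in law for a smooth loss and noise of constant positive variance. The gains must be tuned against that variance and a constant of the loss. Ohzeki [12] computes the Fourier response of the mean step in (1) and discusses annealing in a diffusion approximation. Other gradient-free methods with global guarantees use different dynamics [1] or stored observations [16].

We establish two theorems. Theorem 1 (Section II) identifies situations in which no gains can give almost sure (a.s.) global convergence for all losses. Theorem 2 (Section III), our main result, gives a.s. global convergence in the remaining situation, where measurement points are wrapped around a suitable box. In comparison with [11] and [6]:

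- The iterates converge almost surely, and to a single global minimizer.
- The loss need only be Lipschitz, with unequal averages on opposite faces of the box. There is no large-deviation, controllability, or stability hypothesis.
- The noise may vanish, depend on the state and the past, or have infinite variance.
- The gains depend on neither the loss nor the noise.

The price is a known box, wrapping, and unbounded $c_k$, so our hypotheses are not a subset of those of [11]. The proof is independent of [11].

The mechanism is not annealing. We treat the gains as an open-loop control that must steer a whole family of systems, one for each loss. Generating functions of an unknown parameter by Lie brackets and polynomial approximation is the method of ensemble control [9], [2]. The closure argument is that of the Lie saturate [7]. Lie brackets are also used to produce descent directions in extremum seeking and derivative-free optimization [3], [4]. Our contribution is to show that the two positive scalars in (1) generate enough brackets to locate a global minimum. Section IV summarizes the results, and the Appendix proves Theorem 2.

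## II. OBSTACLES TO SPSA AS A GLOBAL OPTIMIZER

Let $B=\prod_{i=1}^p[0,\tau_i]$ and $\Lambda=\prod_i\tau_i\mathbf Z$. Write $[\theta]$ for the point of $\prod_i[0,\tau_i)$ congruent to $\theta$ modulo $\Lambda$. For a loss defined on $B$, the *wrapped* algorithm is (1) applied to the periodic extension of the loss:

$$\hat\theta_{k+1}=\hat\theta_k-a_k\,\frac{L([\hat\theta_k+c_k\Delta_k])-L([\hat\theta_k-c_k\Delta_k])+\varepsilon_k}{2c_k}\,\Delta_k. \tag{2}$$

Let $\{\mathcal F_k\}$ be a filtration such that $\hat\theta_0$ is $\mathcal F_0$-measurable and $(\Delta_k,\varepsilon_k)$ is $\mathcal F_{k+1}$-measurable. Both theorems refer to the following conditions.

- **A1.** $\Delta_k$ is uniform on $\{\pm1\}^p$ and independent of $\mathcal F_k$.
- **A2.** The numbers $1/\tau_1,\dots,1/\tau_p$ are linearly independent over the rationals.

The first theorem applies the known principle that global optimization requires dense sampling [14].

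**Theorem 1:** Assume A1 and $\varepsilon_k\equiv0$, and let $L$ be continuous and bounded below. Consider any of these cases:

- (a) recursion (1) on $\mathbf R^p$, with any gains;
- (b) recursion (2), with $\{c_k\}$ bounded;
- (c) recursion (2), with A2 false.

Suppose that the iterates for $L$ converge a.s. Then for each $\delta>0$ there is a smooth, compactly supported $\varphi$ such that, with probability at least $1-\delta$, the iterates for $L-\varphi$ converge to a point that is not a global minimizer of $L-\varphi$. In (b) and (c), points are taken modulo $\Lambda$, and $\varphi$ is supported in the interior of $B$.

*Proof:* Work in $\mathbf R^p$ in case (a), and in $\mathbf R^p/\Lambda$ otherwise. Let $D$ be the closure of $\{c_ks:k\ge0,\ s\in\{\pm1\}^p\}\cup\{0\}$. In (a), $D$ lies in finitely many lines, and in (b), in finitely many segments. In (c), choose a nonzero integer vector $m$ with $\sum_i m_i/\tau_i=0$. Then $D$ lies in the union over $s$ of the closed sets $\{v:\sum_i m_is_iv_i/\tau_i\in\mathbf Z\}$. In each case $D$ has Lebesgue measure zero.

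Let $Q$ consist of $\lim_k\hat\theta_k+D$ and all measurement points of the run for $L$. This random set is a.s. closed and null. By Fubini's theorem, $P(z\in Q)=0$ for almost every $z$. Fix such a $z$, interior to $B$ in (b) and (c). A small closed ball $U$ about $z$ misses $Q$ with probability at least $1-\delta$.

Choose $\varphi$ supported in $U$ with $L(z)-\varphi(z)<\inf L$. All global minimizers of $L-\varphi$ lie in $U$. When $U\cap Q=\emptyset$, the runs for $L$ and $L-\varphi$ coincide, and their limit is outside $U$. Q.E.D.

*Comment:* For $L=|\theta|^2/2$ and exact measurements, (1) gives

$$E(|\hat\theta_{k+1}|^2\mid\mathcal F_k)=(1-2a_k+pa_k^2)|\hat\theta_k|^2 .$$

Hence $\hat\theta_k\to0$ a.s. whenever $a_k\to0$ and $\sum a_k=\infty$. By case (a), every gain sequence allowed in [11] fails, even in probability, on some smooth loss that is quadratic outside a ball. The conclusion of [11, Th. 2] therefore does not follow from its smoothness, noise, and gain assumptions alone.

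## III. WRAPPED SPSA AS AN ALMOST SURE GLOBAL OPTIMIZER

The main theorem uses A1, A2, and three more hypotheses.

- **A3.** $E(\varepsilon_k\mid\mathcal F_k,\Delta_k)=0$, and there are constants $r>1$ and $K<\infty$ with $E(|\varepsilon_k|^r\mid\mathcal F_k)\le K$ a.s. for all $k$.
- **A4.** $L$ is Lipschitz on $B$.
- **A5.** $J_i\ne0$ for every $i$, where $J_i$ is the average of $L$ over the face $\{\theta_i=\tau_i\}$ of $B$ minus its average over the face $\{\theta_i=0\}$.

*Note 1.* The user chooses the box, and A2 holds for almost all side lengths. The constants in A3–A5 need not be known.

*Note 2.* A5 defines an open dense set of Lipschitz losses. It cannot simply be omitted. If $L$ is symmetric in each coordinate about the center of $B$ and measurements are exact, a run started at the center never moves.

**Theorem 2:** Let $p\ge2$, and let $B$ satisfy A2. There are deterministic gains, depending only on $B$, with

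$$a_k>0,\qquad c_k\ge1,\qquad \sum_k a_k=\infty,\qquad \sum_k a_k^2<\infty,$$

that have the following property. Every loss satisfying A4 and A5 has a global minimizer $\theta^*$ in $B$ such that, under A1 and A3 and from every initial point, the iterates (2) converge a.s. to a point of $\theta^*+\Lambda$. In particular, $[\hat\theta_k]\to\theta^*$ a.s. if the global minimizers are interior to $B$.

These gains satisfy $a_k\to0$ and $\sum(a_k/c_k)^2<\infty$. They thus meet all the gain conditions of [11] except the decay of $c_k$.

The modification in Theorem 1 preserves A4 and A5. The two theorems together therefore show that *gains with the property in Theorem 2 exist if and only if A2 holds, and all such gains have unbounded $c_k$.*

A penalty removes A5 when the minimizers lie in a known bounded set.

**Corollary:** Let $L$ be locally Lipschitz on $\mathbf R^p$. Suppose that its set of global minimizers is nonempty and lies in $\prod_i(0,\beta_i]$, where $\beta_i<\tau_i$. Assume A1–A3, and run (2) on $L+\lambda\sum_i(\theta_i-\beta_i)_+$ with the gains of Theorem 2. For all but at most $p$ values of $\lambda\ge0$, $[\hat\theta_k]$ converges a.s. to a global minimizer of $L$ over $\mathbf R^p$.

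*Proof:* The penalty leaves the minimizers unchanged and adds $\lambda(\tau_i-\beta_i)$ to $J_i$. Q.E.D.

The proof of Theorem 2 has four steps. By A2, large perturbations reach every part of the box, so blocks of steps can follow vector fields built from Fourier modes of $L$. The jumps $J_i$ of the periodic extension then allow brackets of these fields to produce fields that do not depend on $L$. Further brackets produce a field that attracts to an approximate global minimizer. Finally, the randomness of $\Delta_k$ moves the iterate off the exceptional set that this field fails to attract.

## IV. SUMMARY

On a wrapped box satisfying A2, one predetermined pair of gain sequences takes basic SPSA almost surely to a global minimizer of every Lipschitz loss satisfying A5, under any noise satisfying A3. Neither injected noise nor measurement noise is needed. With Bernoulli perturbations, the guarantee is lost without wrapping, without A2, or with bounded perturbation sizes. The construction uses nested approximations and is not proposed as a practical tuning rule. Whether useful rates are possible remains open.

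## APPENDIX (LEMMAS AND PROOF OF THEOREM 2)

### A. Normalization

Let $\circ$ denote the componentwise product. Set

$$\omega_i=2\pi/\tau_i,\qquad x_k=\omega\circ\hat\theta_k,\qquad b_k=a_k/c_k,\qquad v_k=c_k\omega .$$

Let $\ell$ be the loss in these coordinates, defined on $[0,2\pi]^p$. Let $\ell^\#$ be any periodic Borel extension of $\ell$ from the open cube with $|\ell^\#|\le\max|\ell|$. All estimates will be uniform in this choice. Recursion (2) becomes

$$x_{k+1}=x_k-b_k\,\omega\circ\xi_k,\qquad \xi_k=\tfrac12\big[\ell^\#(x_k+\Delta_k\circ v_k)-\ell^\#(x_k-\Delta_k\circ v_k)+\varepsilon_k\big]\Delta_k .$$

Reflecting the $i$th coordinate about $\pi$ and changing the sign of $\Delta_{ki}$ preserves this form. We may thus assume that every $J_i>0$. By A1 and A3,

$$E(\xi_k\mid\mathcal F_k)=F(x_k,v_k),\qquad F(x,v)=2^{-p}\sum_{s\in\{\pm1\}^p}\ell^\#(x+s\circ v)\,s .$$

Integrals in $v$ are taken with respect to the uniform probability measure on $(\mathbf R/2\pi\mathbf Z)^p$.

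For $n\ge p$, let $\mathcal K_n$ be the set of $\ell$ with $|\ell|\le n$, Lipschitz constant at most $n$, and all $J_i\ge1/n$. It is compact in the uniform norm. A problem has *level $n$* if $\ell\in\mathcal K_n$ and A3 holds with $r=1+1/n$ and $K=n$. Each problem in Theorem 2 has level $n$ for all large $n$. In Lemmas 1–4, $n$ is fixed, and constants are uniform over $x$ and over problems of level $n$.

### B. Vector fields that SPSA can follow

For each $M\ge1$, divide the torus into $N=M^p$ equal cubes. By A2 and Kronecker's theorem, $\{c\omega:c\ge1\}$ is dense in the torus. Fix $c^{(1)},\dots,c^{(N)}\ge1$ such that $v^{(m)}=c^{(m)}\omega$ lies in the $m$th cube. An *$M$-sweep* consists of $N$ steps with these perturbation sizes.

**Lemma 1:** Let $\rho$ be a trigonometric polynomial. If $|y_m-x|\le\delta$ for all $m$, then

$$\Big|\frac1N\sum_{m=1}^N F(y_m,v^{(m)})\rho(v^{(m)})-\int F(x,v)\rho(v)\,dv\Big|\le C_\rho(\delta+1/M).$$

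The same holds with $|F_j|$ in place of $F$.

*Proof:* Discard each cube whose closure contains a $v$ for which some $x+s\circ v$ is within $\delta$ of the boundary of a period cell. The discarded fraction is $O(\delta+1/M)$, and the integrand is bounded. On each remaining cube, the points being compared lie in one open period cell, where $\ell^\#$ is Lipschitz. Q.E.D.

A *field* $X(x,\ell)$ is an $\mathbf R^p$-valued trigonometric polynomial in $x$ whose coefficients are continuous functions of $\ell\in\mathcal K_n$. Each of its $x$-derivatives is bounded uniformly in $(x,\ell)$. Write $e^{tX}$ for its flow on $\mathbf R^p$, and $\|\cdot\|$ for the supremum norm over $(x,\ell)$. Write $\partial_i$ for the $i$th constant unit field, and put $[X,Y]=(X\cdot\nabla)Y-(Y\cdot\nabla)X$.

A *block* is a finite deterministic list of gains $(a,c)$ with $a>0$ and $c\ge1$. It *$(h,\epsilon)$-tracks* $X$ if $\sum a^2\le\epsilon$ and the following holds for every problem of level $n$, every starting time, and every starting point $x$. With conditional probability at least $1-\epsilon$ given the past:

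- the last iterate is within $\epsilon$ of $e^{hX}x$;
- all iterates are within $\epsilon$ of the arc $\{e^{tX}x:0\le t\le h\}$.

The field may depend on $\ell$, but the block may not. Call $X$ *trackable* if such a block exists for all $h,\epsilon>0$. Let $\mathcal R$ be the set of fields $X$ for which both $X$ and $-X$ are trackable.

**Lemma 2:** (a) For each real trigonometric polynomial $\rho$, the field $X_\rho=-\omega\circ\int F(x,v)\rho(v)\,dv$ belongs to $\mathcal R$.

(b) $\mathcal R$ is a real Lie algebra. It contains every field that is a uniform limit of its members.

*Proof:* (a) The coefficients of $X_\rho$ are linear combinations of Fourier coefficients of $\ell$, so $X_\rho$ is a field. Since $-X_\rho=X_{-\rho}$, it suffices to prove trackability. Since $F$ is odd in $v$, we may add a constant to $\rho$ and assume $\rho>0$.

Put $u=h/T$. Run $T$ successive $M$-sweeps, with $a/c=u\rho(v^{(m)})/N$ at the $m$th step of each. For fixed $M$, $\sum a^2\to0$ as $T\to\infty$.

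Let $W$ be the martingale of partial sums of $b_k\,\omega\circ(\xi_k-F(x_k,v_k))$ over the block. For scalar martingale differences $d_k$ and $1\le r\le2$, one has $E|\sum d_k|^r\le2\sum E|d_k|^r$ [15]. Apply this to each coordinate with $r=1+1/n$. Doob's inequality gives, conditionally on the past,

$$P(\max|W|>\delta)\le C\delta^{-r}T^{1-r}.$$

Suppose that $\max|W|\le\delta$. Let $z_j$ and $W_j$ be the iterate and the martingale after $j$ sweeps. The next sweep stays within $Cu+2\delta$ of $z_j$. By Lemma 1,

$$z_{j+1}=z_j+uX_\rho(z_j)-(W_{j+1}-W_j)+O\big(u(u+\delta+1/M)\big).$$

Summation and Gronwall's inequality give $|z_j-e^{juX_\rho}z_0|\le C(u+\delta+1/M)$ for $j\le T$. Here $C$ is independent of $M$, $\delta$, and $T$. Choose $M$ large, $\delta$ small, and then $T$ large.

(b) We use the following criterion. Suppose that for every $\delta>0$ and all sufficiently small $u>0$, there are trackable $Y_1,\dots,Y_d$ and times $u_j>0$ with

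$$\sum_j u_j\|Y_j\|\le\delta,\qquad \|e^{u_dY_d}\cdots e^{u_1Y_1}-e^{uX}\|\le\delta u .$$

Then $X$ is trackable.

To see this, take $u=h/T$ and repeat the composition $T$ times. Let $C$ be a Lipschitz constant of $X$. After $j$ repetitions, the point is within $\delta he^{Ch}$ of $e^{juX}x$, and it moves at most $\delta$ during each repetition. Fix $\delta$ small and $T$ large. Now replace each of the finitely many flows by a block that tracks it with accuracy $\epsilon'$. The exact flows are Lipschitz in the starting point, uniformly in $\ell$. Hence the additional error, the failure probability, and $\sum a^2$ are all $O(\epsilon')$. This proves the criterion.

Scalar multiples are handled by rescaling time, and the zero field by (a). Sums, brackets, and uniform limits follow from the criterion and the uniform estimates

$$e^{uY}e^{uX}=e^{u(X+Y)}+O(u^2),$$

$$e^{-\sqrt uY}e^{-\sqrt uX}e^{\sqrt uY}e^{\sqrt uX}=e^{u[X,Y]}+O(u^{3/2}),$$

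$$\|e^{uY}-e^{uX}\|\le ue^{Cu}\|Y-X\| .$$

In the last estimate, $C$ depends only on $X$. Q.E.D.

Take $\rho(v)=\sin(m_iv_i)\prod_{j\ne i}\cos(m_jv_j)$, with integers $m_i\ge1$ and $m_j\ge0$. Then $\rho(s\circ v)=s_i\rho(v)$. A change of variables shows that $\int F\rho\,dv$ has only an $i$th component, equal to $\int\ell^\#(x+v)\rho(v)\,dv$. Hence

$$\Big(\int\ell^\#(x+v)\sin(m_iv_i)\prod_{j\ne i}\cos(m_jv_j)\,dv\Big)\partial_i\in\mathcal R. \tag{3}$$

### C. The fields generated by brackets

For $Z=\sum_jZ_j\partial_j$, put $\pi_iZ=Z_i\partial_i$.

**Lemma 3:** For every $i$ and every integer $d\ge1$, the fields $\partial_i$, $\sin(dx_i)\partial_i$, and $\cos(dx_i)\partial_i$ belong to $\mathcal R$. Moreover, $\pi_i\mathcal R\subset\mathcal R$.

*Proof:* Write $t=x_i$ and $J=J_i$. Identify $g(t)\partial_i$ with $g$, so that $[g,\tilde g]=g\tilde g'-\tilde gg'$. Let $f(t)$ be the average of $\ell$ over the other coordinates. Then $|f'|\le n$ a.e. and $f(2\pi)-f(0)=J$. By (3) and integration by parts, $\mathcal R$ contains

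$$g_m(t)=-m\int_0^{2\pi}f(y)\sin m(y-t)\,dy=J\cos mt-\int_0^{2\pi}f'(y)\cos m(y-t)\,dy. \tag{4}$$

The last integral is a sinusoid of frequency $m$. Denote its amplitude by $w_m$. Bessel's inequality gives $\sum_m w_m^2\le4\pi^2n^2$, so

$$\frac1M\sum_{m\le M}w_m\le2\pi nM^{-1/2}. \tag{5}$$

We have $g_m=J\cos mt+O(w_m)$ and $g_m'=-mJ\sin mt+O(mw_m)$. For fixed $d\geq 1$, it follows that

$$-\frac1m[g_m,g_{m+d}]=J^2\sin dt+O(w_m+w_{m+d}+1/m).$$

Average over $m\le M$ and let $M\to\infty$. By (5) and Lemma 2(b), $J^2\sin dt\in\mathcal R$ for every $d$. Next,

$$-\frac1m[J^2\sin mt,\,g_m]=J^3+O(w_m),$$

and the same averaging gives $J^3\in\mathcal R$. Consequently $\mathcal R$ also contains

$$[J^3,J^2\sin t]=J^5\cos t,\quad [J^5\cos t,J^3]=J^8\sin t,\quad [J^5\cos t,J^2\sin t]=J^7 .$$

For an arbitrary field $Z$, write $\mathrm{ad}_gZ=[g(x_i)\partial_i,Z]$. With primes denoting $x_i$-derivatives, the components of $\mathrm{ad}_g^2Z$ are

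$$g^2Z_j''+gg'Z_j'\quad(j\ne i),\qquad g^2Z_i''-gg'Z_i'+(g'^2-gg'')Z_i .$$

Thus $\mathrm{ad}_{\sin}^2+\mathrm{ad}_{\cos}^2-\mathrm{ad}_1^2=2\pi_i$. Since $J$ does not depend on $x$,

$$\mathrm{ad}_{J^2\sin}\,\mathrm{ad}_{J^8\sin}+\mathrm{ad}^2_{J^5\cos}-\mathrm{ad}_{J^3}\,\mathrm{ad}_{J^7}=2J^{10}\pi_i .$$

Therefore $J^{10}\pi_i$ maps $\mathcal R$ into itself, as do its powers. Polynomials in $J^{10}$ without constant term are dense in $C([1/n,2n])$. Hence $\psi(J)\pi_i$ preserves $\mathcal R$ for every continuous $\psi$ on that interval.

The choice $\psi=1$ proves the last assertion. The choices $\psi=J^{-3}$ and $\psi=J^{-2}$ give $1,\sin dt\in\mathcal R$. Their bracket is $d\cos dt$. Q.E.D.

Call a continuous real function $\lambda$ on $\mathcal K_n$ *$i$-local* if $\lambda(\ell)=\lambda(\tilde\ell)$ whenever, for some set $I$ of coordinates containing $i$,

$$\ell(x)=f(x_I)+g(x_{I^c}),\qquad \tilde\ell(x)=f(x_I)+\tilde g(x_{I^c}). \tag{6}$$

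When $I^c$ is empty, $g$ and $\tilde g$ are constants.

**Lemma 4:** If $\lambda$ is $i$-local, then $\lambda(\ell)\cos(x_i)\partial_i$ and $\lambda(\ell)\sin(x_i)\partial_i$ belong to $\mathcal R$.

*Proof:* Work in the complexification $\mathcal R_{\mathbf C}$. For $\nu\in\mathbf Z^p$, put $E_\nu(x)=\exp(\sqrt{-1}\,\nu\cdot x)$, and let $\hat\ell(\nu)$ be the corresponding Fourier coefficient. For continuous functions $\alpha,\alpha'$ of $\ell$ alone,

$$\pi_l[\alpha E_\nu\partial_j,\ \alpha'E_{\nu'}\partial_l]=\sqrt{-1}\,(\nu'_j-\delta_{jl}\nu_l)\,\alpha\alpha'E_{\nu+\nu'}\partial_l. \tag{7}$$

Say that $\alpha$ is *available on $I$* if $\alpha E_\nu\partial_l\in\mathcal R_{\mathbf C}$ for all $l\in I$ and all $\nu$ supported in $I$. By Lemma 3, the constant $1$ is available on every singleton.

*Step 1: changing frequencies.* Suppose that $\alpha E_\nu\partial_l\in\mathcal R_{\mathbf C}$ for one $\nu$ with support exactly $I$, where $l\in I$. Then the same holds for every $\nu$ supported in $I$.

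To prove this, bracket with $\exp(\sqrt{-1}\,dx_j)\partial_j$ and use (7), treating one $j\in I$ at a time. For $j\ne l$, the factor is $\nu_j\ne0$, so $\nu_j$ can be changed to any integer. For $j=l$, the factor is $\nu_l-d$, so $\nu_l$ can be changed to any integer except $2\nu_l$. Two changes, through a large intermediate value, reach every integer.

*Step 2: single coefficients.* For $\nu\ne0$, the function $\hat\ell(\nu)$ is available on $\operatorname{supp}\nu$.

Let $\nu_l\ne0$, and take (3) in direction $l$ with $m_j=|\nu_j|$. This field is a linear combination, with nonzero numerical coefficients, of the fields $\hat\ell(\nu')E_{\nu'}\partial_l$ with $|\nu'_j|=|\nu_j|$ for all $j$. Bracketing with $\partial_j$ multiplies each term by $\sqrt{-1}\,\nu_j'$. A polynomial in these operations isolates the term $\nu'=\nu$. Now apply Step 1.

*Step 3: products.* If $\alpha$ and $\alpha'$ are available on intersecting sets $I$ and $I'$, then $\alpha\alpha'$ is available on $I\cup I'$.

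By symmetry it suffices to treat $l\in I'$. In (7), take $j\in I\cap I'$, $\nu=\mathbf 1_I$, and $\nu'=2\cdot\mathbf 1_{I'}$. The numerical factor is nonzero, and $\nu+\nu'$ has support $I\cup I'$. Apply Step 1 again.

*Step 4: approximation.* Call a list $\nu^1,\dots,\nu^d$ a *chain* if the support of each member meets the union of $\{i\}$ and the supports of the earlier members. Its monomial is $\prod_s\hat\ell(\nu^s)$, and the empty chain has monomial $1$. These monomials span a unital algebra $\mathcal C$ that is closed under conjugation. By Steps 2 and 3,

$$\alpha\exp(\pm\sqrt{-1}\,x_i)\partial_i\in\mathcal R_{\mathbf C}\qquad\text{for all }\alpha\in\mathcal C .$$

By the Stone–Weierstrass theorem, the uniform closure of $\mathcal C$ contains every continuous function that agrees on all pairs not separated by $\mathcal C$. Let $\ell,\tilde\ell$ be such a pair. Let $I$ consist of $i$ and all coordinates in the supports of chains whose monomials are nonzero at $\ell$.

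If $\operatorname{supp}\nu$ meets $I$, we can append $\nu$ to one of those chains. This shows that $\ell$ and $\tilde\ell$ have the same coefficient at $\nu$, and that this coefficient vanishes unless $\operatorname{supp}\nu\subset I$. Thus (6) holds a.e. Its summands can be taken to be partial averages of the losses, up to constants, so it holds everywhere by continuity. Hence $\lambda(\ell)=\lambda(\tilde\ell)$.

So $\lambda$ is a uniform limit of elements of $\mathcal C$. Take real parts and apply Lemma 2(b). Q.E.D.

### D. Selecting a global minimizer

**Lemma 5:** There are maps $t^n:\mathcal K_n\to[0,2\pi]^p$, with each component $t_i^n$ being $i$-local, such that $t^n(\ell)$ converges to a global minimizer $y^*$ of $\ell$ for every $\ell\in\bigcup_n\mathcal K_n$.

*Proof:* Enumerate all pairs $(i_m,q_m)$ consisting of a coordinate and a rational number, and put

$$\Phi(y)=\sum_{m\ge1}3^{-m}\mathbf 1\{y_{i_m}>q_m\}.$$

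This function is bounded, nonnegative, lower semicontinuous, and injective. It is a sum of nondecreasing functions of single coordinates. Let $y^*$ be its unique minimizer on the compact set $\arg\min\ell$.

On the grid $G_n=\{2\pi j/n^2:0\le j\le n^2\}^p$, let $\mu_n$ be the probability measure proportional to $e^{-H}$, where $H=n^2(\ell-\min\ell)+n\Phi$. Define $t^n(\ell)$ to be its mean, which is continuous in $\ell$. Under (6), $\mu_n$ is a product measure whose $I$-marginal depends only on $f$. Hence $t_i^n$ is $i$-local.

The entropy of $\mu_n$ is at most $\log|G_n|$, so $\int H\,d\mu_n\le\min_{G_n}H+\log|G_n|$. Rounding $y^*$ down to the grid does not increase $\Phi$, and it changes the fixed loss $\ell$ by $O(n^{-2})$. Therefore

$$n\int(\ell-\min\ell)\,d\mu_n+\int\Phi\,d\mu_n\le\Phi(y^*)+O(n^{-1}\log n).$$

Every weak limit point $\mu$ is thus supported on $\arg\min\ell$. By lower semicontinuity, it satisfies $\int\Phi\,d\mu\le\Phi(y^*)$. Hence $\mu$ is the point mass at $y^*$, and $t^n(\ell)\to y^*$. Q.E.D.

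Apply Lemma 4 to $\sin t_i^n$ and $\cos t_i^n$. It shows that the field

$$X^n(x,\ell)=\sum_i\sin\big(t_i^n(\ell)-x_i\big)\,\partial_i \tag{8}$$

is trackable at level $n$. Its flow attracts $x_i$ to $t_i^n$ modulo $2\pi$, unless $x_i$ lies in $\Sigma_i^n=t_i^n+\pi+2\pi\mathbf Z$.

### E. Leaving the exceptional set

The *$n$th escape block* is one $n$-sweep with $a/c=\gamma_nn^{-m}$ at step $m=1,\dots,n^p$. Choose $0<\gamma_n\le2^{-n}$ so that $\sum a^2\le2^{-n}$ over this block. Put $\eta_n=\gamma_nn^{-n^p-1}$.

Now fix a problem as in Theorem 2. Constants may depend on this problem, but no longer on $n$. Let $C_1$ bound the conditional $L^r$ norm of every $\xi_{ki}$ given $\mathcal F_k$, with $r$ as in A3. Let $A_n$ be the event that the path length in the $n$th escape block is at most $1/n$. By Markov's inequality, conditionally on the past,

$$P(A_n^c)\le Cn2^{-n}. \tag{9}$$

**Lemma 6:** Fix $i$. There is $q>0$ such that, for all large $n$, the $i$th coordinate ends the $n$th escape block at distance at least $\eta_n$ from $\Sigma_i^n$ with conditional probability at least $q$, given the past at the start of the block.

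*Proof:* Choose $j\ne i$, which is possible since $p\ge2$. Use (4) for coordinate $j$, and fix $m$ with $w_m,w_{2m}\le J_j/4$. Since $\max(|\cos mt|,|\cos2mt|)\ge1/2$, we have $\max(|g_m|,|g_{2m}|)\ge J_j/4$ everywhere. Also,

$$\int F_j(x,v)\sin(dv_j)\,dv=-\frac{g_d(x_j)}{2\pi d}\qquad(d\ge1).$$

Thus $\int|F_j(x,v)|\,dv\ge2\kappa$ for all $x$, with some $\kappa>0$. Apply Lemma 1 at a fixed level containing $\ell$. For large $n$, on $A_n$, some step $k$ of the block has $|F_j(x_k,v_k)|\ge\kappa$. The first such step $\sigma$ is a stopping time, with $\sigma=\infty$ if there is none.

Let $z$ be a point of $\Sigma_i^n$ nearest to the $i$th coordinate at the start of the block. On $\{\sigma=k\}$, condition on $\mathcal F_k$ and write

$$Z=\frac{x_{k+1,i}-z}{\omega_ib_k}=u-\xi_{ki},$$

where $u$ is $\mathcal F_k$-measurable. Since $\xi_{ki}\Delta_{ki}\Delta_{kj}=\xi_{kj}$, we have $E(Z\Delta_{ki}\Delta_{kj})=-F_j(x_k,v_k)$. Hence $E|Z|\ge\kappa$.

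If $|u|>2C_1+\kappa$, Markov's inequality gives $P(|Z|\ge\kappa/2)\ge1/2$. Otherwise Hölder's inequality gives

$$\kappa/2\le(3C_1+\kappa)\,P(|Z|\ge\kappa/2)^{1-1/r}.$$

In either case, $P(|Z|\ge\kappa/2)\ge q_0$ for a constant $q_0>0$.

Given $\mathcal F_{k+1}$, the expected remaining path length of coordinate $i$ in the block is at most $\omega_iC_1b_k/(n-1)$. For large $n$, that length is at most $\omega_i\kappa b_k/4$ with probability at least $1/2$.

So, for large $n$ and with probability at least $P(A_n)q_0/2$, the final distance from $z$ is at least $\omega_i\kappa b_\sigma/4\ge\eta_n$. On $A_n$, every other point of $\Sigma_i^n$ is at distance at least $\pi-1/n>\eta_n$. By (9), we may take $q=q_0/4$. Q.E.D.

### F. Proof of Theorem 2

Choose $h_n$ so that the time-$h_n$ flow of $\dot u=-\sin u$ maps $[-\pi+\eta_n,\pi-\eta_n]$ into $[-2^{-n},2^{-n}]$. *Stage $n$* consists of the $n$th escape block, followed by a block that $(h_n,2^{-n})$-tracks the field (8) at level $n$. Concatenate the stages $n=p,p+1,\dots$. The resulting gains depend only on $B$, and they satisfy $a_k>0$, $c_k\ge1$, and $\sum a_k^2<\infty$.

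To check that $\sum a_k=\infty$, take exact measurements of $\ell=\sum_ix_i/2\pi$, which lies in every $\mathcal K_n$. Started with first coordinate $t_1^n+\pi/2$, the $n$th tracking block moves the iterate by at least $1$ with positive probability. Each step has length at most $Ca_k$, with $C$ independent of $n$. Hence each stage contributes at least $1/C$ to $\sum a_k$.

Now fix a problem and a coordinate $i$. By (9) and the Borel–Cantelli lemma, a.s. the event $A_n$ occurs and the tracking block succeeds for all large $n$. By Lemma 6 and Lévy's conditional Borel–Cantelli lemma [10], the event in Lemma 6 a.s. occurs for infinitely many $n$. Fix an outcome with these properties.

For arbitrarily large $n$ there is then an integer $j$ such that

$$\text{at the end of stage }n,\qquad |x_{ki}-t_i^n-2\pi j|\le2^{1-n}. \tag{10}$$

Suppose that (10) holds for a sufficiently large $n$. Throughout the next escape block, the distance from coordinate $i$ to $t_i^{n+1}+2\pi j$ is at most

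$$\delta_n=2^{1-n}+|t_i^{n+1}-t_i^n|+\frac1{n+1}.$$

By Lemma 5, $\delta_n\to0$, so we may assume $\delta_n\le\pi-\eta_{n+1}$. The flow of $X^{n+1}$ does not increase this distance, and reduces it to at most $2^{-n-1}$ by time $h_{n+1}$. The iterates therefore stay within $\delta_n+2^{-n-1}$ of $t_i^{n+1}+2\pi j$ throughout stage $n+1$. Moreover, (10) holds for $n+1$ with the same $j$.

By induction, these bounds hold in all later stages. Hence $x_{ki}\to y_i^*+2\pi j$. This is true a.s. for every $i$. Undoing the normalization gives the theorem. Q.E.D.
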